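# Data Fusion Without Loss: Exact Improvement and Full Efficiency under a Common Center of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the fusion of a target sample with auxiliary samples when all populations are unknown but symmetric about a common center. The target population has finite positive variance, and the others need have neither moments nor densities. Given at least three target and three auxiliary observations, we construct an unbiased estimator whose exact variance is always strictly smaller than that of the target sample mean. When the Fisher informations are finite, the same estimator asymptotically attains the Cramér–Rao bound for known densities, however the observations are divided among the samples. Neither sample size requirement can be lowered for unbiased estimators. We also show that the Graybill–Deal estimator improves on every sample mean for all symmetric unimodal densities with finite variances, once each sample has 100 observations.

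**Keywords:** Data fusion; Adaptive estimation; Admissibility; Estimating equations; Multiple samples

## 1. Introduction

An investigator with a small sample often has access to other measurements of the same quantity, taken with errors of unknown distribution. Asymptotic theory recommends using them. It does not say whether they help at the sample sizes actually available, because the weight they deserve must itself be estimated.

A thought experiment shows the danger. Suppose that a second instrument reads $\theta-b$ or $\theta+b$ with equal probability. Its $n$ readings all agree with probability $2^{1-n}$, and inverse-variance weighting then gives them all the weight. The mean squared error is therefore at least $2^{1-n}b^2$, which is unbounded in $b$.

Wang, Wu, Fu and Wang (2012) proposed a robust alternative, which multiplies a parametric likelihood by an empirical likelihood under a median constraint. Their theory is asymptotic. In their simulations, all with symmetric populations, fusion usually helps. When the second population is widely dispersed, however, the mean squared error reaches 1.039 times that of the first sample mean. We ask whether a method can always help and still be efficient, without knowledge of the distributions.

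Exact results are classical for normal populations. Graybill and Deal (1959) showed that inverse-variance weighting improves on both sample means when both samples are large enough. The closest work to ours is Brown and Cohen (1974). They improved on the first sample mean, without bias, given at least two observations in the first sample and three in the second. Refinements are due to Bhattacharya (1980) and Kubokawa (1987). Cohen (1976) treated other symmetric families under conditions on the parent distributions, and Steland and Chang (2017) gave nonparametric asymptotic results. Green and Strawderman (1991) and Wang and Lin (2026) allow the centers to differ, but their exact improvements concern normal vectors of dimension at least three.

A separate literature shows that a center of symmetry can be estimated asymptotically as well as if the density were known (Stein, 1956; Beran, 1974; Stone, 1975). Gupta, Lee and Price (2023) give finite-sample error bounds of this kind. Such one-sample estimators cannot also dominate the sample mean, which is admissible in the normal model.

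We show that data fusion makes the two goals compatible. Three auxiliary observations from arbitrary symmetric populations give a strict improvement, and that improvement can pay for adaptation to all the unknown densities. To our knowledge, exact improvement over this whole class was not known even without efficiency. We assume symmetry, which is stronger than a common median, but we need no parametric model for the first sample.

Section 2 gives the estimators and their properties. Section 3 evaluates the guarantees numerically, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

Suppose there are $K\ge2$ independent random samples, with $K$ fixed. The $k$th has size $n_k\ge1$ and distribution $F_k(\cdot-\theta)$. Put
$$m=n_1,\qquad n=n_2+\dots+n_K,\qquad N=m+n.$$
The target sample is $x_1,\dots,x_m$, and the remaining observations are $y_1,\dots,y_n$. Let $s_x^2=m^{-1}\sum(x_i-\bar x)^2$ and $s_y^2=n^{-1}\sum(y_j-\bar y)^2$. We use the following assumptions.

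**(A1)** Each $F_k$ is symmetric about zero.

**(A2)** $F_1$ has variance $\sigma_1^2\in(0,\infty)$.

**(A3)** Each $F_k$ has an absolutely continuous density $f_k$ with $I_k=\int f_k'^2/f_k<\infty$.

We begin with an estimator of the type introduced by Brown and Cohen (1974),
$$\hat\theta_a=\bar x+a\,\frac{s_x^2(\bar y-\bar x)}{s_x^2+s_y^2+(\bar y-\bar x)^2},\tag{1}$$
where the correction is zero if $s_x=0$. For $m,n\ge3$, define
$$\kappa=(n-2)\frac{(m-1)(m-2)}{m^2}-\frac18,\qquad a_0=\frac{n\kappa}{(n+9)\max(m,n)},\qquad \gamma=\frac{\kappa a_0}{n}.$$
Note that $\kappa\ge7/72$. Theorem 1 shows that one range of $a$ works for all symmetric populations.

**Theorem 1.** *Assume (A1), (A2) and $m,n\ge3$. If $0<a<2a_0$, then $\hat\theta_a$ is unbiased and $\operatorname{Var}(\hat\theta_a)<\operatorname{Var}(\bar x)$. Moreover, with $\sigma_y^2=n^{-1}\sum_jE(y_j-\theta)^2\le\infty$,*
$$\frac{\operatorname{Var}(\hat\theta_{a_0})}{\operatorname{Var}(\bar x)}\le1-\gamma\,\frac{\sigma_1^2}{\sigma_1^2+\sigma_y^2}.\tag{2}$$

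To reach full efficiency we use a growing set of bounded estimating equations. Trigonometric score approximations go back to Beran (1974), and growing sets of moment conditions were used by Newey (1988). Steps 2 and 3 below provide the exact guarantee.

Write $z_1,\dots,z_N$ for all the observations and $A_k$ for the indices of sample $k$. Set
$$\ell=\lceil\log N\rceil,\qquad M=N^4,\qquad R=N^{1/7}.$$
Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $g$ be the vector with components
$$g_j(u)=\chi(u/\ell)\sin(ju/\ell),\qquad j=1,\dots,\ell^2.$$

*Step 1.* Let $\tilde\theta$ be the median of the $N^2$ averages $(z_i+z_j)/2$, with the midpoint convention. Let $\tilde s$ be the $\lceil N/2\rceil$th smallest of the $|z_i-\tilde\theta|$. Let $\bar g_k$, $d_k$ and $\Sigma_k$ be the averages over $i\in A_k$ of $g$, $g'$ and $gg^T$, evaluated at $(z_i-\tilde\theta)/\tilde s$. Define
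$$c_k=(\Sigma_k+\mathrm{Id})^{-1}d_k,\qquad J=\frac1N\sum_kn_kc_k^Td_k,$$
$$T=\tilde\theta+\frac{\tilde s}{NJ}\sum_kn_kc_k^T\bar g_k,\qquad V=\frac{\tilde s^2}{NJ}.$$

*Step 2.* Let $T'$ be the point of $[\bar x-Ms_x,\bar x+Ms_x]$ nearest to $T$. Let $r$ be the third smallest of the $|y_j-\bar x|$. Put
$$w_0=\begin{cases}\min\left\{1,\ e^{-\ell^2}\left(\dfrac{s_x^2}{mV}\right)^{R}\right\},&m\ge N^{1/3},\\[2mm] \mathbf 1\{|T-\bar x|>4\ell\sqrt V\},&m<N^{1/3},\end{cases}
\qquad w_1=\min\left\{1,\frac{M^2s_x^2}{s_x^2+r^2}\right\},$$
and $\delta_1=\bar x+w_0w_1(T'-\bar x)$. If $\tilde s$, $J$ or $s_x$ vanishes, take $w_0=0$ and $\delta_1=\bar x$.

*Step 3.* For each triple of auxiliary observations, compute (1) from the target sample and that triple, with $a=1/(48m)$. Let $\delta_0$ be the average of these $\binom n3$ estimators. Define
$$\hat\theta=\begin{cases}(1-N^{-1})\delta_1+N^{-1}\delta_0,&N\ge N_0,\\ \hat\theta_{a_0},&N<N_0.\end{cases}$$
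This estimator is location and scale equivariant. Our main result is the following.

**Theorem 2.** *There is a constant $N_0$, depending only on $K$ and $\chi$, for which $\hat\theta$ has both of the following properties.*

*(a) For all $m,n\ge3$ and all populations satisfying (A1) and (A2), $\hat\theta$ is unbiased and*
$$\operatorname{Var}(\hat\theta)<\sigma_1^2/m.$$

*(b) Fix populations satisfying (A1)–(A3), and let $\mathcal I=\sum_kn_kI_k$. As $N\to\infty$ in any manner with $m,n\ge3$,*
$$\mathcal I\operatorname{Var}(\hat\theta)\to1,\qquad \sqrt{\mathcal I}\,(\hat\theta-\theta)\stackrel d\longrightarrow N(0,1).$$

Part (b) covers a small target sample with a large auxiliary sample. It also covers $n=3$ with $m\to\infty$. Thus three extra observations allow full adaptation to $F_1$ with no risk of doing worse than $\bar x$.

Theorem 3 determines what happens at the remaining sample sizes. Call an estimator $\delta$ *safe* if $E(\delta-\theta)^2\le\sigma_1^2/m$ for all $\theta$ and all populations satisfying (A1)–(A3).

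**Theorem 3.** *(a) If $m\le2$ or $n=1$, every safe estimator equals $\bar x$ Lebesgue almost everywhere.*

*(b) If $n=2$, every safe unbiased estimator equals $\bar x$ Lebesgue almost everywhere.*

*(c) If $m\ge3$ and $n=2$, there is a biased estimator with mean squared error strictly below $\sigma_1^2/m$ for all $\theta$ and all populations satisfying (A1) and (A2).*

The improvement is not peculiar to the sample mean. The next result applies, for example, to a maximum likelihood estimator satisfying the stated moment bounds.

**Theorem 4.** *Let $U$ be any estimator computed from the first sample, under any model. Suppose that $E(U-\theta)^2\ge v_0>0$ and $E(U-\theta)^4\le\mu_4<\infty$ throughout the model, with $v_0$ and $\mu_4$ known. Suppose that $n\ge3$ and that the auxiliary populations are symmetric about $\theta$. If $s^2=3\mu_4/v_0$ and $0<a<\mu_4/\{4n(s^4+\mu_4)\}$, then*
$$U+a\,\frac{s^2(\bar y-U)}{s^2+s_y^2+(\bar y-U)^2}$$
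*has strictly smaller mean squared error than $U$ throughout the model.*

Under symmetry alone, one sample must be singled out as the target. To see this, take $K=2$ and consider the data $x_i\equiv0$, $y_j\equiv1$. Let $\theta=0$, let $F_2$ be uniform on $\{-1,1\}$, and let $F_1$ put mass $1-\varepsilon$ at zero and the rest at $\pm1$. Letting $\varepsilon\to0$ shows that an estimator never worse than $\bar x$ must equal zero at these data. By the same argument, an estimator never worse than $\bar y$ must equal one there.

Unimodality removes this obstacle. Let $\bar z_k$ be the $k$th sample mean and $v_k$ the usual unbiased estimate of $\operatorname{Var}(\bar z_k)$.

**Theorem 5.** *Suppose that each $F_k$ has a symmetric unimodal density and finite variance, and that every $n_k\ge100$. Then the Graybill–Deal estimator $\sum_kv_k^{-1}\bar z_k/\sum_kv_k^{-1}$ is unbiased, and its variance is strictly less than $\min_k\operatorname{Var}(\bar z_k)$.*

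## 3. Numerical Illustration

Table 1 evaluates the constants of Theorem 1, rounded down. No simulation is involved, and the entries apply to all populations satisfying (A1) and (A2). The designs with $m=10$ are those of Wang et al. (2012).

**Table 1.** Upper limit for $a$, and the guaranteed gain factor in (2).

| $(m,n)$ | (3, 3) | (10, 10) | (10, 20) | (10, 30) | (50, 50) | (200, 200) |
|---|---|---|---|---|---|---|
| $2a_0$ | 0.016 | 0.593 | 0.885 | 1.027 | 1.526 | 1.865 |
| $\gamma$ | 0.0002 | 0.167 | 0.284 | 0.343 | 0.687 | 0.908 |

For two samples of equal size, the best unbiased linear combination with known variances has variance ratio equal to the right side of (2) with $\gamma=1$. In this case our constant satisfies
$$\gamma=\frac{\kappa^2}{n(n+9)}\ge1-\frac{20}{n}.$$
The closed-form estimator therefore secures all but a fraction $20/n$ of that gain, uniformly over symmetric populations with finite variances.

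## 4. Discussions

Under a common center of symmetry, exact improvement on the target mean and full asymptotic efficiency can be obtained together. The inequalities in Theorems 1 and 2(a) are proved conditionally on the absolute errors. They therefore persist when the errors have different distributions or dependent magnitudes, provided the signs are conditionally independent and fair.

The factor $n-2$ in $\kappa$ arises as in James and Stein (1961). Here the number of auxiliary observations plays the role of the dimension, although the parameter is scalar.

Theorem 2 has two limitations. The value of $N_0$ given by our proof is far beyond practical sample sizes, so (1) is the estimator to use in applications. Also, efficiency is proved for fixed populations and not uniformly over them.

## Appendix: Proofs

Except in the proof of Theorem 3, we take $\theta=0$. As in Efron (1969), we condition on the absolute values of the observations. Their signs $\epsilon_i$ are then independent and fair, with an independent sign assigned to any zero. We write $E_*$ and $P_*$ for this conditional expectation and probability. The estimators in Theorems 1, 2 and 5 are odd, equivariant and square integrable, hence unbiased.

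### Proof of Theorem 1

**Lemma 1.** *Fix $x\in\mathbb R$, $s>0$ and $|y_1|,\dots,|y_n|$, and give the $y_j$ independent fair signs. Put*
$$\alpha^2=s^2+x^2,\quad\beta^2=\frac1n\sum y_j^2,\quad D=\alpha^2+\beta^2,\quad t=\frac{x^2}{\alpha^2},\quad\Gamma=\frac{\alpha^4}{D}.$$
*Then $\Delta=s^2(\bar y-x)/\{s^2+s_y^2+(\bar y-x)^2\}$ satisfies*
$$E(x\Delta)\le-\frac\Gamma n\left\{(n-2)t(1-t)-\frac1{16}\mathbf 1(t>1/2)\right\},\tag{3}$$
$$E\Delta^2\le\left(1+\frac9n\right)\Gamma\,\frac{\beta^2/n+x^2}{D}.\tag{4}$$

*Proof.* The denominator of $\Delta$ equals $D-2x\bar y$. Let $u=\bar y^2/\beta^2$, with $u=1/n$ if $\beta=0$. Then $0\le u\le1$, $Eu=1/n$ and $Eu^2\le3/n^2$.

Put $\zeta=(\beta^2-\alpha^2)/D$ and $\nu=t(1-\zeta^2)\in[0,1)$. Averaging over the sign of $\bar y$ gives
$$E(x\Delta)=s^2x^2E\frac{2\bar y^2-D}{D^2-4x^2\bar y^2}=\Gamma t(1-t)\,E\left\{-1+u\,\frac{1+\zeta-\nu}{1-\nu u}\right\}.$$
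The last fraction is at most $1+B$, where
$$B=\frac{\max(\zeta,0)}{1-t+t\zeta^2}.$$
If $t\le1/2$, then $B\le1$, because $1-t+t\zeta^2-\zeta=(1-\zeta)\{1-t(1+\zeta)\}\ge0$. If $t>1/2$, the arithmetic–geometric mean inequality gives
$$t(1-t)B\le\tfrac12\sqrt{t(1-t)}\le t(1-t)+\tfrac1{16}.$$
This proves (3).

For (4), let $p=\sqrt t$ and $q=\sqrt u$. Then $D-2x\bar y\ge D(1-pq)$. Also
$$(1+q^2)(1-pq)-(1-p^2)\ge(p-q)^2\ge0.$$
Since $s^2=\alpha^2(1-p^2)$ and $(1+u)^2\le1+3u$, we obtain
$$\Delta^2\le\alpha^4D^{-2}(1+3u)(\bar y-x)^2.$$
On taking expectations the cross term vanishes, and (4) follows. $\square$

Apply the lemma with $x=\bar x$ and $s=s_x$. Then $\alpha^2=m^{-1}\sum x_i^2$, so $\alpha$, $D$ and $\Gamma$ do not depend on the signs. If $\alpha=0$, both estimators vanish, and we set $\Gamma=0$. If $\alpha>0$ and $s_x=0$, (3) and (4) hold trivially.

For $\alpha>0$ we have $E_*t=1/m$ and
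$$E_*t^2=\frac{3(\sum x_i^2)^2-2\sum x_i^4}{m^4\alpha^4}\le\frac{3m-2}{m^3}.$$
Hence
$$E_*\{t(1-t)\}\ge\frac{(m-1)(m-2)}{m^3},\qquad P_*(t>1/2)\le\frac2m.\tag{5}$$
It follows that
$$E_*(\hat\theta_a^2-\bar x^2)\le\Gamma\left\{-\frac{2a\kappa}{mn}+\frac{a^2(n+9)}{n\min(m,n)}\right\}=-\frac{\kappa a}{mn}\left(2-\frac a{a_0}\right)\Gamma.\tag{6}$$
Since $P(\alpha>0)>0$, the improvement is strict. The Cauchy–Schwarz inequality gives $E\Gamma\ge\sigma_1^4/(\sigma_1^2+\sigma_y^2)$, which proves (2). $\square$

### Proof of Theorem 2

The plan is to show that any loss from $\delta_1$ is smaller than every power of $1/N$, while $\delta_0$ gains a fixed power of $1/N$ on the same scale.

Throughout, $N$ is sufficiently large. We write $\tilde O(b_N)$ for a quantity bounded by $C\ell^Cb_N$. Until part (b), these constants and the meaning of "sufficiently large" depend only on $K$ and $\chi$.

Let $s^*$ be the $\lceil N/2\rceil$th smallest $|z_i|$. If $s^*>0$, define $d_k^*,\Sigma_k^*,c_k^*,J^*,V^*$ as in Step 1, with $(0,s^*)$ in place of $(\tilde\theta,\tilde s)$. Since $g'$ and $gg^T$ are even, these quantities do not depend on the signs.

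*A lower bound for $J^*$.* We have
$$c_k^{*T}d_k^*=\max_b\{2b^Td_k^*-b^T\Sigma_k^*b-|b|^2\}.$$
Let $\psi$ be a fixed odd smooth function of compact support, and let $\ell$ be so large that the support lies in $[-\ell,\ell]$. By Parseval's identity and three integrations by parts, its sine coefficients on $[-\pi\ell,\pi\ell]$ satisfy
$$\sum_jb_j^2\le C_\psi/\ell,\qquad |b_j|\le C_\psi\ell^2/j^3.$$
With $b=(b_1,\dots,b_{\ell^2})^T$, we have on the whole line
$$\psi(u)-b^Tg(u)=\chi(u/\ell)\sum_{j>\ell^2}b_j\sin(ju/\ell).$$
This remainder and its derivative are uniformly $O(1/\ell)$. Therefore
$$c_k^{*T}d_k^*\ge\frac1{n_k}\sum_{i\in A_k}(2\psi'-\psi^2)(z_i/s^*)-\frac{C_\psi}{\ell}.\tag{7}$$

Choose such a function $\psi_0$ with $\psi_0'=1$ on $[-1,1]$ and $\psi_0'\ge-1/2$ everywhere. At least half of the $z_i/s^*$ lie in $[-1,1]$, so the pooled average of $\psi_0'$ is at least $1/4$. Applying (7) to a small fixed multiple of $\psi_0$ gives the lower bound in
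$$0<c\le J^*\le\tilde O(1).\tag{8}$$
The upper bound follows from $c_k^{*T}d_k^*\le|d_k^*|^2$.

We may now define
$$Z=\frac{s^*}{NJ^*}\sum_k\sum_{i\in A_k}c_k^{*T}g(z_i/s^*).$$
This is linear in the signs. Since $c_k^{*T}\Sigma_k^*c_k^*\le c_k^{*T}d_k^*$, it satisfies $E_*Z^2\le V^*$.

**Lemma 2.** *There is an event $\mathcal E$ with $P_*(\mathcal E^c)\le e^{-\ell^2/3}$ on which the following hold. First, $\bar x^2\le\ell^2\alpha^2/m$. If $s^*=0$, then $\tilde s=0$. If $s^*>0$, then $\tilde s>0$, $J>0$ and*
$$\frac V{V^*}=1+\tilde O(N^{-1/2}),\qquad|T-Z|\le\tilde O(N^{-1/2})\sqrt{V^*},\qquad|T|\le2\ell\sqrt V.\tag{9}$$

*Proof.* Let $\mathcal E$ be the event that both of the following hold.

(i) With the observations listed in decreasing absolute value, every partial sum of the signs has absolute value at most $\ell\sqrt N$.

(ii) The variable $\bar x$ and, if $s^*>0$, the variables
$$Z,\qquad\sum_{i\in A_k}g_j(z_i/s^*),\qquad\sum_{i\in A_k}(z_i/s^*)\,g_j'(z_i/s^*)$$
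are each at most $\ell$ conditional standard deviations from zero.

All these variables are linear in the signs. Hoeffding's inequality and its maximal form give
$$P_*(\mathcal E^c)\le2(2K\ell^2+3)e^{-\ell^2/2}\le e^{-\ell^2/3}.$$

Let $Q$ be the empirical distribution of the $z_i$, and let $Q^*$ be its symmetrization. By (i), their distribution functions differ by at most $\ell/(2\sqrt N)$. Those of $Q*Q$ and $Q^**Q^*$ therefore differ by at most $\ell/\sqrt N$.

Divide $[-s^*,s^*]$, which has $Q^*$-mass at least $1/2$, into $q=\lfloor\sqrt N/(9\ell)\rfloor$ equal intervals. For independent $W,W'\sim Q^*$, symmetry and the Cauchy–Schwarz inequality give
$$P(|W+W'|\le2s^*/q)=P(|W-W'|\le2s^*/q)\ge\frac1{4q}.$$
This also holds if $s^*=0$. (A related concentration property of pairwise means is used by Gupta, Lee and Price, 2023.) Since $1/(8q)>\ell/\sqrt N$, more than half of the pairwise averages are at most $s^*/q$, and more than half are at least $-s^*/q$. Thus
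$$|\tilde s-s^*|\le|\tilde\theta|\le s^*/q.$$
This settles the case $s^*=0$.

Otherwise, rescale so that $s^*=1$. Near $(\mu,s)=(0,1)$, the functions $g_j((z-\mu)/s)$ and $g_j'((z-\mu)/s)$ and their first two derivatives in $(\mu,s)$ are $\tilde O(1)$. This is uniform in $z$, because they vanish for $|z|>4\ell$. Since $\|(\Sigma_k+\mathrm{Id})^{-1}\|\le1$, it follows that
$$c_k=c_k^*+\tilde O(N^{-1/2}),\qquad J=J^*+\tilde O(N^{-1/2}).$$
Taylor's expansion gives
$$\frac{n_k}N\bar g_k=\frac1N\sum_{i\in A_k}g(z_i)-\tilde\theta\,\frac{n_k}Nd_k^*-\frac{\tilde s-1}N\sum_{i\in A_k}z_ig'(z_i)+\tilde O(N^{-1}).$$
By (ii), the first two terms are $\tilde O(N^{-1/2})$ and the third is $\tilde O(N^{-1})$. Using (8), we obtain
$$T=\tilde\theta+(Z-\tilde\theta)+\tilde O(N^{-1}).$$
Now (9) follows from (8) and $|Z|\le\ell\sqrt{V^*}$. $\square$

**Part (a).** If $\alpha=0$, then $\hat\theta=\bar x$, so assume $\alpha>0$. Let $r^*$ be the third smallest $|y_j|$, and put
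$$\Gamma^*=\frac{\alpha^4}{\alpha^2+r^{*2}},\qquad v=\frac{\alpha^2}m=E_*\bar x^2,\qquad\eta=N^{-0.15}.$$

Apply (6) with $n=3$, $a=1/(48m)$ and $\kappa\ge1/12$. Each triple lowers the conditional risk by at least its own $\Gamma/(1728m^2)$. The triple with the smallest absolute values has $\Gamma\ge\Gamma^*$. By convexity,
$$E_*(\delta_0^2-\bar x^2)\le-\frac{\Gamma^*}{288N^5}.\tag{10}$$

For every choice of signs, $w_1\le5M^2\alpha^2/(\alpha^2+r^{*2})$. This is immediate if $r^*\le2\alpha$, and otherwise it follows from $r\ge r^*-\alpha\ge r^*/2$. Also $|T'|\le2M\alpha$. Hence
$$\delta_1^2-\bar x^2\le w_0w_1(T'^2-\bar x^2)\le20M^4\Gamma^*w_0.\tag{11}$$

We claim that
$$E_*(\delta_1^2-\bar x^2)\le60M^4e^{-\ell^2/3}\,\Gamma^*.\tag{12}$$
By (11), the event $\mathcal E^c$ contributes at most one third of this bound. On $\mathcal E$ we may assume $s^*>0$, since otherwise $\delta_1=\bar x$.

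*Case 1: $m<N^{1/3}$.* On $\mathcal E$, if $w_0=1$, then (9) gives $|\bar x|>2\ell\sqrt V\ge|T|$. Since $\delta_1$ lies between $\bar x$ and $T$, we have $\delta_1^2\le\bar x^2$ throughout $\mathcal E$.

*Case 2: $m\ge N^{1/3}$.* Define $w_0^*$ and $w_1^*$ by replacing $(s_x,r,V)$ with $(\alpha,r^*,V^*)$ in Step 2. These weights do not depend on the signs. On $\mathcal E$,
$$s_x^2/\alpha^2=1+\tilde O(N^{-1/3}),\qquad|r-r^*|\le|\bar x|\le\tilde O(N^{-1/6})\,\alpha.$$
Consequently $w_0/w_0^*=1+\tilde O(RN^{-1/3})$ and $w_1/w_1^*=1+\tilde O(N^{-1/6})$. Both ratios, and their product, lie in $[1-\eta,1+\eta]$.

Moreover, $|\bar x|\le Ms_x$ on $\mathcal E$, so $|T'|\le|T|$ there. Lemma 2 and $\bar x^2\le mv$ give
$$E_*(T^2\mathbf 1_{\mathcal E})\le(1+\eta)V^*,\qquad E_*(\bar x^2\mathbf 1_{\mathcal E})\ge(1-\eta)v.\tag{13}$$
These two bounds hold in Case 1 as well.

If $v/V^*\le e^{\ell^2/(2R)}$, then $w_0\le2e^{-\ell^2/2}$ on $\mathcal E$, and (12) follows from (11). Otherwise, the contribution of $\mathcal E$ is at most
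$$w_0^*w_1^*\{(1+\eta)^2V^*-(1-\eta)^2v\}.$$
This is negative because $\eta=o(\ell^2/R)$. Thus (12) is proved.

Combining (10) and (12) by convexity gives
$$E_*(\hat\theta^2-\bar x^2)\le\left\{60N^{16}e^{-\ell^2/3}-\frac1{288N^6}\right\}\Gamma^*.$$
Choose $N_0$ so that, for $N\ge N_0$, all the preceding estimates hold and the expression in braces is negative. For $N<N_0$, Theorem 1 applies. This proves (a).

**Part (b).** Constants may now depend on the populations. By (A3), each $f_k$ is bounded and $\mathcal I$ is of exact order $N$. For smooth $\psi$ of compact support,
$$\int(2\psi'-\psi^2)f_k=I_k-\int(\psi+f_k'/f_k)^2f_k.$$
The score is odd, so odd functions $\psi_k$ of this kind bring the left side arbitrarily close to $I_k$.

Fix $\varepsilon\in(0,1/4)$. Choose the $\psi_k$ so that these integrals exceed $(1-\varepsilon/2)I_k$. Choose $0<c<C$ with $F_k([-c,c])\le1/4$ and $F_k([-C,C])\ge3/4$ for all $k$. Let $\mathcal B$ be the event
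$$c\le s^*\le C,\qquad\sum_k\sum_{i\in A_k}(2\psi_k'-\psi_k^2)(z_i)\ge(1-\varepsilon)\mathcal I.$$
It does not depend on the signs. By Hoeffding's inequality, $P(\mathcal B^c\mid x_1)\le e^{-c'N}$ for some $c'>0$.

Apply (7) to $\psi(u)=s^*\psi_k(s^*u)$. Its constant is uniform over $s^*\in[c,C]$, so
$$V^*\le(1+2\varepsilon)/\mathcal I\quad\text{on }\mathcal B.\tag{14}$$
Put $\mathcal G=\mathcal B\cap\mathcal E$. Since $|\delta_1|\le2M\alpha$ and the $x_i$ are exchangeable,
$$E(\delta_1^2\mathbf 1_{\mathcal G^c})\le4M^2\sigma_1^2(e^{-c'N}+e^{-\ell^2/3})=o(1/N).$$

Let $\mathcal H=\{w_1=1,\ T'=T\}$. On $\mathcal G$ we can write $\delta_1=\bar x+w(T-\bar x)$, where $0\le w\le w_0$ and $w=w_0$ on $\mathcal H$. Thus
$$\delta_1^2\le w_0T^2+(1-w_0)\bar x^2+\bar x^2\mathbf 1_{\mathcal H^c}.\tag{15}$$

*The first two terms of (15).* In Case 1, $w_0=0$ on $\mathcal G$ implies $|\bar x|\le6\ell\sqrt V=\tilde O(N^{-1/2})$. The density of $\bar x$ is at most $m\|f_1\|_\infty$. Hence
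$$E\{(1-w_0)\bar x^2\mathbf 1_{\mathcal G}\}=\tilde O(mN^{-3/2})=o(1/N),$$
and (13) bounds the first term.

In Case 2, if $v/V^*\ge e^{2\ell^2/R}$, then $w_0=1$ on $\mathcal E$ and (13) applies. Otherwise $v\le(1+o(1))V^*$. The conditional expectation of the two terms over $\mathcal E$ is then at most
$$(w_0^*+\eta)(1+\eta)V^*+(1-w_0^*+\eta)v\le(1+o(1))V^*.$$
By (14), in both cases these terms contribute at most $(1+2\varepsilon+o(1))/\mathcal I$.

*The last term of (15).* On $\mathcal G$ we have $|T|\le1$. Therefore $\mathcal G\cap\mathcal H^c$ implies
$$r^*>N\qquad\text{or}\qquad Ms_x\le2(N+|\bar x|).$$
Let $p_N=\max_jP(|y_j|>N)$, which tends to zero. Since $r^*$ is independent of $\bar x$ and $N/m\le n$,
$$N\,E\{\bar x^2\mathbf 1(r^*>N)\}\le\sigma_1^2n^3p_N^{\,n-2}\to0$$
uniformly in $n\ge3$.

On the second event, use $|x_i-\bar x|\le\sqrt m\,s_x$ to obtain $s_x\le4N(1+|x_1|)/M$. It follows that $|\bar x|\le2(1+|x_1|)$, and that both $x_2$ and $x_3$ lie within $N^{-2}(1+|x_1|)$ of $x_1$. Given $x_1$, the probability for $x_2$ is at most $CN^{-2}(1+|x_1|)$, because $f_1$ is bounded. The probability for $x_3$ is at most $C/(1+|x_1|)$, by Markov's inequality. This event therefore contributes at most $CN^{-2}E(1+|x_1|)^2=O(N^{-2})$.

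As $\varepsilon$ is arbitrary, $\limsup\mathcal I\,E\delta_1^2\le1$. Since $E\delta_0^2\le\sigma_1^2$, the same bound holds for $\hat\theta$.

Finally, let $S=-\sum_k\sum_{i\in A_k}f_k'(z_i)/f_k(z_i)$, so that $ES^2=\mathcal I$. In a location model with finite information, the mean of a statistic with locally bounded second moment may be differentiated under the integral (Ibragimov and Has'minskii, 1981, Section I.7). Unbiasedness thus gives $E(\hat\theta S)=1$, and
$$0\le\mathcal I\,E(\hat\theta-S/\mathcal I)^2=\mathcal I\,E\hat\theta^2-1.$$
Both sides must tend to zero. Lindeberg's theorem applied to $S/\sqrt{\mathcal I}$ completes the proof. $\square$

### Proof of Theorem 3

Let $\delta=\bar x+\phi$ be safe. Then
$$E\phi^2\le-2E\{\phi(\bar x-\theta)\},\qquad E\phi^2\le4\sigma_1^2/m.\tag{16}$$
Below, $e$ denotes a standard normal vector in $\mathbb R^m$.

*Case 1: $m\le2$.* Take every auxiliary population to be standard double exponential. Let $\Phi(x)$ be the expectation of $\phi(x,y)^2$ over $y$ when the $y_j$ are centered at zero. Moving their center to $\theta$ changes their joint density by a factor between $e^{-n|\theta|}$ and $e^{n|\theta|}$. With $F_1=N(0,\tau^2)$, (16) shows that $\Phi$ is locally integrable and that, for every $\theta$,
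$$E\Phi(\theta\mathbf 1+\tau e)=O(\tau^2)\quad\text{as }\tau\to0.\tag{17}$$

If $m=2$, take next $F_1=\frac12N(-b,\tau^2)+\frac12N(b,\tau^2)$. When both observations come from the same component, $\phi$ is $O(\tau)$ in $L^2$ by (17), and $\bar x-\theta$ is $O(1)$. When they come from different components, $\bar x-\theta$ is $O(\tau)$ in $L^2$, and $\phi$ is $O(1)$. Hence (16) gives $E\phi^2=O(\tau)$. In particular,
$$E\Phi\big((\theta-b,\theta+b)+\tau e\big)\to0.$$

Thus, for $m=1$ or $2$, we have $E\Phi(x+\tau e)\to0$ at every $x\in\mathbb R^m$. So $\Phi$ vanishes at its Lebesgue points, and $\phi=0$ almost everywhere.

*Case 2: $n=1$, or $n=2$ with $\delta$ unbiased.* We use the method of Blyth (1951), in the energy form associated with Brown (1971). Take $F_1=N(0,1)$ and all auxiliary errors $N(0,\tau^2)$. The bias $b(\theta)=E\phi$ has the bounded derivative
$$b'(\theta)=E\Big[\phi\Big\{m(\bar x-\theta)+\tau^{-2}\sum_j(y_j-\theta)\Big\}\Big].$$

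If $n=2$, then $b'=0$, and we set $\theta=0$ and $\xi=(y_1,y_2)$. If $n=1$, we average over $\theta\sim N(0,\tau^2)$, use $Eb'(\theta)=\tau^{-2}E\{\theta b(\theta)\}$, and set $\xi=(y_1-\theta,-\theta)$. In either case, $\xi\sim N(0,\tau^2\mathrm{Id}_2)$ is independent of $e=x-\theta\mathbf 1$, and $\phi$ is a fixed function of $(e,\xi)$. From (16),
$$E\phi^2\le\frac2{m\tau^2}E\{\phi\,(\xi_1+\xi_2)\}.\tag{18}$$

For $0<\varepsilon,\rho<1$, let
$$h(\xi)=(1+|\xi|^2)^{-\varepsilon}e^{-\rho|\xi|^2}=E\,e^{-(G+\rho)|\xi|^2},$$
where $G$ has the gamma distribution with shape $\varepsilon$ and scale one. Thus $h$ is a mixture, of finite total mass, of centered isotropic normal densities. Mixing (18) accordingly gives
$$\int(E_e\phi^2)\,h\le-\frac2m\int(E_e\phi)(\partial_1h+\partial_2h).$$
The left side is finite by (16). By the Cauchy–Schwarz inequality and radial symmetry,
$$\int(E_e\phi^2)\,h\le\frac4{m^2}\int\frac{|\nabla h|^2}h\le\frac{32\pi}{m^2}\int_0^\infty\left\{\varepsilon^2(1+u)^{-1-\varepsilon}+\rho^2u^{1-\varepsilon}e^{-\rho u}\right\}du.$$
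The last integral is at most $\varepsilon+\rho^\varepsilon$. Let $\rho\to0$ and then $\varepsilon\to0$. Since $h$ increases to one, $\phi=0$ almost everywhere. This proves (a) and (b).

For (c), append any fixed number $\theta_0$ as a third auxiliary observation, and use $\hat\theta_{a_0}$ with $n=3$. The appended error is $b=\theta_0-\theta$. The estimator is odd and the other errors are jointly symmetric, so its risk is unchanged when $b$ is replaced by $-b$. The risk is therefore the same as if this error had a fair random sign, and Theorem 1 applies. $\square$

### Proof of Theorem 4

Condition on the absolute auxiliary errors, and apply Lemma 1 with $x=U-\theta$. We have
$$\Gamma t(1-t)=\frac{s^2x^2}{D}\ge\frac{s^2x^2-x^4}{s^2+\beta^2},\qquad\frac\Gamma{16}\mathbf 1(t>1/2)\le\frac{x^4}{4(s^2+\beta^2)}.$$
Averaging over $U$ and using $s^2v_0=3\mu_4$ gives
$$E(x\Delta)\le-\frac{\mu_4}{n(s^2+\beta^2)},\qquad E\Delta^2\le4E\Gamma\le\frac{8(s^4+\mu_4)}{s^2+\beta^2}.$$
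Hence $2aE(x\Delta)+a^2E\Delta^2<0$ in the stated range of $a$. $\square$

### Proof of Theorem 5

Consider any one sample, written as $x_1,\dots,x_m$, with $\alpha$ and $t$ as in the proof of Theorem 1. Its variance estimate is $v=(1-t)v^*$, where $v^*=\alpha^2/(m-1)$. Fix $c>0$ and put $w=(1+cv)^{-1}$. We show that
$$E\{(1-w^2)\bar x^2\}\ge0.96\,E\{(1-w^2)v\},\qquad E(w^2\bar x^2)\le1.2\,E(w^2v).\tag{19}$$

The function $G(v)=1-(1+cv)^{-2}$ is increasing and concave, with $G(0)=0$. So $G(v)\ge(1-t)G(v^*)$, and (5) gives
$$E_*\{G(v)\bar x^2\}\ge\frac{(m-1)^2(m-2)}{m^3}\,v^*G(v^*).$$
The coefficient exceeds $0.96$ and $v^*G(v^*)\ge vG(v)$. This proves the first inequality.

For the second, put $h=v^*/(1+cv^*)^2$. Let $P_h$ be the distribution of the sample reweighted by $h/Eh$, under which the signs are still independent and fair. Since
$$w^2\bar x^2\le h\,\frac{(m-1)t}{(1-t)^2},\qquad E(w^2v)\ge\frac{m-1}m\,Eh,$$
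it suffices to show that $E_h\{mt/(1-t)^2\}\le1.2$. We split the range of $t$ into three parts.

On $t\le1/2$ we have $(1-t)^{-2}\le1+6t$, so this part contributes at most $1+18/m$.

Hoeffding's inequality gives $P_h(t>1/2)\le2e^{-m/4}$. So the part $1/2<t<1-1/(8m)$ contributes at most $128m^3e^{-m/4}$.

Finally, suppose $1-t\le\rho^2/(2m)$ with $\rho\le1/2$. The sample range is then at most $\rho\max|x_i|$, so all observations have the same sign. When they are positive, apply the map
$$x_i\mapsto x_{\max}-\frac{x_{\max}-x_i}{2\rho}.$$
It is injective, has Jacobian $(2\rho)^{-(m-1)}$ almost everywhere, and sends each $x_i$ into $[x_i/2,x_i]$. By unimodality it does not decrease the joint density, and it decreases $h$ by a factor of at most four. The positive orthant has $P_h$-probability $2^{-m}$. Including the negative orthant, we obtain
$$P_h\{1-t\le\rho^2/(2m)\}\le4\rho^{m-1}.$$
Summing over the shells determined by $\rho=2^{-j}$ bounds this part by $256m^3\sum_{j\ge1}2^{-j(m-5)}$.

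For $m\ge100$ the three contributions total less than $1.2$, which proves (19).

Now let $w_k=v_k^{-1}/\sum_jv_j^{-1}$. Given the other samples, $w_k$ has the form $(1+cv_k)^{-1}$. Reversing all signs in one sample leaves the weights unchanged, so the cross terms in the variance vanish. Also $\sum_{k\ne1}w_k^2v_k=w_1(1-w_1)v_1$. By (19),
$$\operatorname{Var}\Big(\sum_kw_k\bar z_k\Big)-\operatorname{Var}(\bar z_1)\le E\big[v_1(1-w_1)\{1.2w_1-0.96(1+w_1)\}\big]<0.$$
The same argument applies to every other sample mean. $\square$
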